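# Appointment Scheduling with an Uncertain Limit on Server Speedup: Tight Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Berg, Denton and Xie optimize appointment times for a server who shortens service, by at most a fraction θ, when running late. We determine how much of their optimality guarantee survives when θ is known only within a factor K. We use their convex piecewise linear model with n customers, a common θ, a fixed common waiting cost and no speedup cost. Each schedule is compared with the optimum for the true θ. Ignoring congestion loses a factor O(n). For every fixed K > 1, optimizing for any point estimate in the interval can lose a factor n^{1−o(1)}. The best possible worst-case factor has order exactly n^{2/3} for fixed 1 < K ≤ 4 and n^{3/4} for fixed 4 < K ≤ 64. We determine the exponent for every K and attain it by averaging a few optimal schedules. For K = 1+ε ≤ 2, the order is 1 + (εn)^{1/2} + (ε²n)^{2/3}, uniformly in ε. The lower bounds hold regardless of computation time.

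*Subject classifications:* appointment scheduling; server behavior; competitive ratio.

## 1. Introduction

A server who catches up after delays needs less protective slack in the schedule. Zhang et al. (2019) built this behavior into an optimization model. Service time falls with the customer's waiting time until a maximum proportion θ has been removed. Their *anticipative* schedule, which is optimal for a given response, reduced cost by 10% to 58% in four test instances. Replacing the piecewise linear response by a logit response with the same θ barely changed the schedule.

The anticipative schedule takes θ as an input, and their case study supplies a point estimate, θ = 0.28. Suppose instead that the scheduler knows only that θ lies in [θ_L, θ_U]. We ask two questions:

- How close to the true optimum can any schedule be guaranteed to come?
- Does the anticipative schedule for a well-chosen estimate achieve that guarantee?

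Let K = θ_U/θ_L. In the model of Section 3, with the waiting cost fixed, the worst-case cost ratios are as follows.

| Schedule | Uncertainty | Order of the ratio |
|---|---|---|
| Anticipative, best estimate in the interval | fixed K > 1 | n^{1−o(1)} |
| Best possible | fixed 1 < K ≤ 4 | n^{2/3} |
| Best possible | fixed 4 < K ≤ 64 | n^{3/4} |
| Best possible | fixed K_m < K ≤ K_{m+1} | n^{m/(m+1)} |
| Best possible | K = 1+ε ≤ 2 | 1 + (εn)^{1/2} + (ε²n)^{2/3} |

The thresholds K_m are defined in Section 4. Thus the anticipative method can be improved by a power of n, and the table shows exactly how far.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 states the main theorems, and Section 5 constructs the worst-case instances. Section 6 treats bounded service times, including other response shapes and costly speedup. Section 7 concludes. Proofs are in the Appendix.

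## 2. Literature Review

Denton and Gupta (2003) studied appointment scheduling with exogenous service times as a stochastic linear program. Posner (1973) analyzed a queue whose service times depend on waiting. Zhang et al. (2019) combined these features. They proved that the problem is convex when speedup is free and never overcompensates for waiting. Their analysis treats the response as known.

Robust appointment scheduling addresses uncertainty about service durations or their distribution. Mittal et al. (2014) use intervals of durations, and van Eekelen et al. (2025) use partial distributional information with independent durations. These models minimize worst-case cost with exogenous service times.

Our criterion is the relative robustness of Kouvelis and Yu (1997). The closest question we know in another setting is due to Balseiro et al. (2022). They allocate resources over a horizon known within a given factor, and find a loss essentially logarithmic in that factor. Our upper bound selects optimal solutions at geometrically spaced cost levels, a standard device in incremental optimization (see Chrobak et al. 2008). Proposition 2 uses a second-moment argument in the manner of Kingman (1962).

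This article differs from that work in two ways:

- The unknown quantity is the server's reaction to delay, while the nominal service time distribution is known.
- The optimal loss is a power of n whose exponent is a step function of the uncertainty.

We know of no earlier competitive bounds for scheduling under an unknown congestion response.

## 3. Model with an Uncertain Speedup Limit

### 3.1. Costs and Competitive Ratio

There are n ≥ 2 customers, served in a fixed sequence in a session of length d. A schedule is a vector $a\in\mathbb R_+^n$ with $a_1=0$. Put $a_{n+1}=d$ and $x_i=a_{i+1}-a_i$. Customer i has nominal service time $\xi_i\ge0$. After a wait of w, this time is reduced by
$$\delta_i(w)=\min\{\gamma_i w,\ \theta\xi_i\}.$$
The waiting times $w_1=0,w_2,\dots,w_n$ and the overtime $w_{n+1}$ satisfy
$$w_{i+1}=\big(w_i-\delta_i(w_i)+\xi_i-x_i\big)^+ .\tag{1}$$

**Assumption 1.** *The joint distribution of $(\xi_i,\gamma_i)_{i\le n}$ is known, each $\xi_i$ has finite mean, and $0\le\gamma_i\le1$.*

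**Assumption 2.** *Waiting costs α > 0 per unit time, overtime costs 1, and speedup is free. The common limit θ is known only to lie in $\Theta=[\theta_L,\theta_U]\subset(0,1)$.*

For each θ, this falls within the convex case of Zhang et al. (2019, Theorem 4). Customers with $\gamma_i=0$ cannot be sped up, like two of the three appointment types in their case study. Define
$$g(a,\theta)=\mathbb E\Big[\alpha\sum_{i=2}^n w_i+w_{n+1}\Big],\qquad v(\theta)=\min_a g(a,\theta).$$
A minimizer is called *anticipative for θ*.

The *competitive ratio* $R(a)$ is the least $R\in[1,\infty)$ such that $g(a,\theta)\le R\,v(\theta)$ for all θ ∈ Θ, or ∞ if there is none. For given α and Θ, let
$$R_n=\sup_{\text{instances}}\ \inf_a R(a).$$
An instance specifies d and the distribution in Assumption 1. Throughout,
$$K=\theta_U/\theta_L,\qquad N=n-1+1/\alpha,\qquad \alpha_0=\min\{\alpha,1\}.$$
Since $\delta_i(w)\le w$ and $\delta_i(w)\le\theta\xi_i$, recursion (1) gives
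$$w_{i+1}\ge(\xi_i-x_i)^+,\qquad w_{i+1}\ge w_i+(1-\theta)\xi_i-x_i.\tag{2}$$

### 3.2. Joint Convexity and Averaging

**Lemma 1.**

*(a) The cost g is jointly convex in (a,θ) and nonincreasing in θ on [0,1]. The minimum v(θ) is attained, and v is nonincreasing and continuous on Θ.*

*(b) $g(a,0)\le N g(a,\theta)$ for all a and θ.*

*(c) Let $a^k$ be anticipative for $t_k\in\Theta$, and let the weights $p_k\ge0$ sum to 1. If $0\le r_k\le p_kt_k$ and $\sum_k(p_kt_k-r_k)\le\theta$, then*
$$g\Big(\sum_kp_ka^k,\theta\Big)\le\sum_k\Big(p_k+(N-1)\frac{r_k}{t_k}\Big)v(t_k).$$

Part (c) treats speedup as a resource shared by the components of an averaged schedule. Component k asks for the amount $p_kt_k$. If the server supplies less than the total, the shortfalls $r_k$ can be charged to the components with the lowest cost.

By convexity, replacing a random schedule by its mean cannot increase expected cost. Our lower bounds on $R_n$ therefore cover randomized schedules too.

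## 4. Tight Bounds on the Competitive Ratio

Assumptions 1 and 2 hold throughout this section.

### 4.1. The Thresholds

For $t_0\ge t_1\ge\dots\ge t_m>0$, put $t_{m+1}=0$, $c_0=1/t_0$, and $c_k=1/t_k-1/t_{k-1}$ for $1\le k\le m$. Define
$$\Phi_m(t)=\sum_{k=0}^{m-1}\frac{t_{k+1}-t_{k+2}}{t_k}=\sum_{k=0}^{m-1}t_{k+1}c_k,\qquad K_m=\inf\Big\{\frac{t_0}{t_m}:\Phi_m(t)<1\Big\}.\tag{3}$$
The two sums agree by summation by parts, and they are unchanged when t is rescaled. The first gives the weights of our averaged schedule. The second measures the delay that can safely be absorbed in our worst-case instances. Their equality is why the bounds match.

**Lemma 2.** *The thresholds $K_m$ are finite, nondecreasing and unbounded, with $K_1=K_2=1$, $K_3=4$ and $K_4=64$. If $t_0/t_m\le K_m$, then $\Phi_m(t)\ge1$.*

### 4.2. Fixed Intervals

**Theorem 1.** *Fix α and Θ with K > 1, and let m ≥ 2 satisfy $K_m<K\le K_{m+1}$.*

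*(a) In every instance, some convex combination a of m+1 anticipative schedules has $R(a)\le N^{m/(m+1)}$.*

*(b) For each γ ∈ (0,1] there is c > 0 with the following property. For every n, some instance with independent nominal service times and all $\gamma_i=\gamma$ has $R(a)\ge c\,n^{m/(m+1)}$ for every schedule a.*

*(c) Part (b) also holds with correlated nominal service times that take only the values $1-\theta_U$ and 1.*

The schedule in (a) is explicit. Let $\rho=N^{1/(m+1)}$, $t_0=\theta_U$, $t_{m+2}=0$, and
$$t_j=\min\{\theta\in\Theta: v(\theta)\le\rho^jv(\theta_U)\},\qquad 1\le j\le m+1.\tag{4}$$
Average the anticipative schedules for $t_0,\dots,t_m$ with weights proportional to $(t_{k+1}-t_{k+2})/t_k$. With finitely many scenarios, each $t_j$ is the value of a linear program in which θ is a decision variable. Three schedules suffice when K ≤ 4.

### 4.3. Narrow Intervals

The constant in Theorem 1(b) depends on K. The next result gives the exact order as the interval shrinks.

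**Theorem 2.** *There is c > 0, depending only on α, such that whenever K = 1+ε with 0 < ε ≤ 1,*
$$c\big(1+(\varepsilon n)^{1/2}+(\varepsilon^2n)^{2/3}\big)\le R_n\le5\big(1+(\varepsilon N)^{1/2}+(\varepsilon^2N)^{2/3}\big).$$

A worst-case guarantee independent of n is therefore possible exactly when θ is known to relative precision O(1/n). The last term dominates once ε exceeds $n^{-1/5}$.

### 4.4. Point Estimates

**Theorem 3.** *A schedule that is anticipative for any θ′ ∈ [0,1] has R(a) ≤ N. Conversely, fix α, Θ with K > 1, γ ∈ (0,1] and κ ∈ (0,1/2). There are instances with all $\gamma_i=\gamma$ and correlated $\xi_i\in\{1-\theta_U,1\}$ in which every schedule that is anticipative for some θ′ ∈ Θ has $R(a)=\Omega(n^{1-2\kappa})$.*

The case θ′ = 0 is the schedule that ignores congestion. In the worst case, no point estimate in Θ improves on its exponent, even if the estimate is chosen separately for each instance.

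## 5. Worst-Case Instances

### 5.1. Independent Service Times

An example with Θ = [0.2, 0.4] explains the exponent 2/3. The day has two long blocks. The first customers of these blocks run one unit over with probabilities $n^{-2/3}$ and $n^{-1/3}$, respectively. The session has room for only one of the two units of buffer. Speedup can absorb delays of 5θ/2 in the first block and 5θ/6 in the second. Any further delay affects the whole block.

A scheduler who knows θ assigns the missing unit to the first block as far as speedup allows, then to the second, and then to overtime. The costs are $O(n^{-2/3})$, $O(n^{-1/3})$ and $O(1)$ for θ = 0.4, 0.3 and 0.2.

Now suppose θ is unknown. Safety at θ = 0.3 limits the shortage in the first block to 3/4. Safety at θ = 0.2 limits it in the second to 1/6. The remaining 1/12 becomes certain overtime, which is far too costly if θ = 0.4. Each of these three failures loses a factor of order $n^{2/3}$.

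For the general construction, take $t_0\ge\dots\ge t_m$ in Θ, probabilities $\pi_0,\dots,\pi_{m-1}>0$, and $\pi_m=1$. Set all $\gamma_i=\gamma$. Divide the customers into consecutive blocks $k=0,\dots,m-1$, each with one *head* and then at least $L=\lfloor n/m\rfloor-1$ *followers*.

- The head of block k has nominal time $1+B_k$, where the $B_k$ are independent Bernoulli($\pi_k$) variables.
- Follower $\ell=0,1,\dots$ of block k has nominal time $c_k\gamma(1-\gamma)^\ell$, with $0^0=1$.
- The session length is $d=\sum_i\xi_i^0+m-1$, where $\xi^0$ denotes the nominal times when all $B_k=0$.

**Lemma 3.** *Suppose $\eta=1-\Phi_m(t)>0$, and let $V_j=t_j\sum_{k\le j}\pi_kc_k$. There are c > 0 and $n_0$, depending only on α, γ and m, such that for $n\ge n_0$ every schedule has*
$$R(a)\ge c\,\eta\,\min\Big\{\frac1{V_0},\ \frac{n\pi_0}{V_1},\ \dots,\ \frac{n\pi_{m-1}}{V_m}\Big\}.$$

When γ = 1, the followers with ℓ ≥ 1 have length zero. The same proof applies if they are replaced by unit-length customers who cannot be sped up.

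### 5.2. A Day with One Slowdown

In the second family, nominal service times rise once, at a random point, and then stay high. Take $0<\pi_1\le\dots\le\pi_n\le1$ and U uniform on [0,1]. Customer i is *slow*, with $\xi_i=1$, if $U\le\pi_i$. Otherwise $\xi_i=1-\theta_U$. Set all $\gamma_i=\gamma$, $M=\theta_Ln$, $d=n-M$ and $\nu(\theta)=\lceil M/\theta\rceil$.

For any schedule put $u_i=1-x_i$, so that $\sum_{i=1}^nu_i=M$. For an interval I of customers, define
$$Y=\sum_{i=1}^n(u_i-\theta_U)^+,\qquad X(I,\theta)=\sum_{i\in I}\big(\min\{u_i,\theta_U\}-\theta\big).$$

**Lemma 4.** *For every θ ∈ Θ, every schedule a and every nonempty interval I:*

*(a) $v(\theta)\le\max\{\alpha,1\}\,n\,\pi_{\nu(\theta)}/\gamma$;*

*(b) $g(a,\theta)\ge\alpha_0Y$ and $g(a,\theta)\ge\alpha_0\sum_i\pi_iu_i^+$;*

*(c) $g(a,\theta)\ge\frac12\alpha_0\,\pi_{\min I}\,\big(X(I,\theta)^+\big)^2$.*

This family yields Theorem 1(c) and the lower bound in Theorem 3.

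## 6. Bounded Service Times

In this section $0<\xi_{\min}\le\xi_i\le\xi_{\max}$ for all i, and γ ∈ (0,1] is fixed.

### 6.1. Other Response Shapes and Costly Speedup

**Proposition 1.** *Let g be the cost when all $\gamma_i=1$. Let $\tilde g$ be the cost when speedup is charged β ≥ 0 per unit time and the reductions are any functions, possibly scenario dependent, with*
$$\min\{\gamma w,\theta\xi_i\}\le\tilde\delta_i(w)\le\min\{w,\theta\xi_i\}.$$
*Then every schedule satisfies $g(a,\theta)\le\tilde g(a)\le C\,g(a,\theta)$, where*
$$C=\Big(1+\frac\beta\alpha\Big)\Big(1+\frac{\xi_{\max}}{\alpha_0\gamma\,\xi_{\min}}\Big).$$

Uncertainty about the shape within this class changes competitive ratios by at most the factor C, which does not depend on n. In particular, Theorem 1(a) and (c) give the exact exponent for service times in $[1-\theta_U,1]$ even when the shape is unknown within this class and speedup has a fixed unit cost.

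### 6.2. A Case with Bounded Loss

**Proposition 2.** *Under Assumptions 1 and 2, suppose that the bounded times $\xi_i$ are independent and all $\gamma_i\ge\gamma$. Then an anticipative schedule for $\theta_L$ has competitive ratio bounded by a constant that depends only on α, γ, $\theta_L$ and $\xi_{\max}/\xi_{\min}$.*

Section 5 shows that three of these hypotheses are each needed. The loss in Theorem 1 returns if we drop independence, the positive lower bound on service times, or the positive lower bound on the rates.

## 7. Conclusion

Under Assumptions 1 and 2, the two questions have the following answers.

- For fixed K > 1, the best guarantee has order $n^{m/(m+1)}$, where $K_m<K\le K_{m+1}$. A bounded worst-case guarantee requires knowing θ to relative precision O(1/n).
- A point estimate does not achieve this guarantee. Its loss can be almost linear in n, whereas an average of m+1 anticipative schedules has the optimal order.

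For bounded service times, Proposition 1 supports the observation of Zhang et al. that the shape of the response matters little. The level at which the response saturates can matter much more.

These are worst-case growth rates. The hard instances use events whose probabilities shrink with n, so they do not predict the loss at a particular small clinic. We have not treated customer-specific unknown limits or learning θ over repeated sessions.

## Appendix

### Proof of Lemma 1

(a) Recursion (1) can be written as
$$w_{i+1}=\big(\max\{(1-\gamma_i)w_i,\ w_i-\theta\xi_i\}+\xi_i-x_i\big)^+.$$
Since $1-\gamma_i\ge0$, induction shows that each $w_i$ is jointly convex in (a,θ), nonincreasing in θ, and Lipschitz in a with a deterministic constant.

Actual service times are nonnegative, so $a_i+w_i$ is nondecreasing in i. Hence $w_{n+1}\ge\max_ia_i-d$, and the minimum over a is attained. The function v is finite, convex and nonincreasing on [0,1], so it is continuous on (0,1).

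(b) Let $\hat w_i$ be the waiting times for θ = 0, and let $W=\sum_{j=2}^nw_j$. By induction,
$$\hat w_i\le w_i+\sum_{j<i}\delta_j(w_j)\le\sum_{j\le i}w_j.$$
Therefore
$$\alpha\sum_{i=2}^n\hat w_i+\hat w_{n+1}\le(\alpha(n-1)+1)W+w_{n+1}\le N(\alpha W+w_{n+1}).$$

(c) Give weight $p_k-r_k/t_k$ to the point $(a^k,t_k)$ and weight $r_k/t_k$ to $(a^k,0)$. The average is $\big(\sum_kp_ka^k,\ \sum_k(p_kt_k-r_k)\big)$. Apply monotonicity in θ, joint convexity, and (b). □

### Proof of Lemma 2

Write $q_j=t_j/t_{j-1}\in(0,1]$ and $\bar q_j=1-q_j$. Then $\Phi_m=\sum_{j=1}^{m-1}q_j\bar q_{j+1}+q_m$ and $t_m/t_0=\prod_jq_j$. Expansion gives
$$\Phi_1-1=-\bar q_1,\qquad\Phi_2-1=-\bar q_1\bar q_2,$$
$$\Phi_3-1=\bar q_2(q_1+q_3-1),\qquad\Phi_4-1=q_1\bar q_2+q_4\bar q_3-\bar q_2\bar q_3.$$
Thus $K_1=K_2=1$.

We have $\Phi_3<1$ exactly when $q_2<1$ and $q_1+q_3<1$. The supremum of $q_1q_2q_3$ is then 1/4, so $K_3=4$.

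We have $\Phi_4<1$ exactly when $\bar q_2\bar q_3>0$ and $q_1/\bar q_3+q_4/\bar q_2<1$. In
$$q_1q_2q_3q_4=\Big(\frac{q_1}{\bar q_3}\cdot\frac{q_4}{\bar q_2}\Big)(q_2\bar q_2)(q_3\bar q_3),$$
each of the three factors is then at most 1/4. Taking $q_2=q_3=1/2$ and $q_1=q_4\uparrow1/4$ shows that $K_4=64$.

Taking all $q_j=1/(m+1)$ shows that $K_m$ is finite. Deleting the first entry of t removes a nonnegative term from the first sum in (3). Deleting the last entry removes one from the second sum. So the condition Φ < 1 passes to consecutive subsequences, which gives $K_{m+j}\ge K_mK_j$. Hence $K_{m+1}\ge K_m$ and $K_{m+3}\ge4K_m$.

Finally, suppose $\Phi_m(t)<1$. Then $t_0>t_m$, because constant sequences have $\Phi_m=1$. Raising every $t_k$ to a power slightly below 1 keeps $\Phi_m<1$ and strictly lowers $t_0/t_m$. Hence $t_0/t_m>K_m$. □

### Proof of Lemma 3

*Optimal costs.* Fix $j\in\{0,\dots,m\}$. Let $D_k=t_jc_k$ for $k\le j$ and $D_k=0$ for $j<k\le m$, so that $\sum_kD_k=1$. Give the head of block k the interval $x_i=2-D_k$. Give every follower i < n the interval $x_i=\xi_i$. The value of d then gives $x_n=\xi_n-D_m$.

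Let $\theta=t_j$, and let $e_k$ be the wait of the head of block k. Its first follower waits at most $e_k+B_kD_k$.

The map $w\mapsto w-\delta_i(w)$ is nondecreasing and 1-Lipschitz. For follower ℓ it sends $B_kD_k(1-\gamma)^\ell$ to $B_kD_k(1-\gamma)^{\ell+1}$, because $D_k\le\theta c_k$. Hence follower ℓ waits at most $e_k+B_kD_k(1-\gamma)^\ell$.

By induction over blocks, every $e_k$ is at most $e=(1-\gamma)^L\sum_{k<m}B_kD_k$, and overtime is at most $e+D_m$. For large n, it follows that
$$v(t_j)\le\Big(\frac\alpha\gamma+(\alpha n+1)(1-\gamma)^L\Big)\sum_{k<m}\pi_kD_k+D_m\le\Big(\frac\alpha\gamma+1\Big)V_j.\tag{5}$$

*An arbitrary schedule.* Put $y_i=\xi_i^0-x_i$ and $Q=\sum_{i=1}^ny_i^+$. Let $S_k$ be the sum of $(-y_i)^+$ over block k. Since $\sum_iy_i=1-m$, we have $\sum_kS_k=m-1+Q$. The first inequality in (2) gives
$$g(a,t_0)\ge\alpha_0Q.\tag{6}$$

The followers of block k can save at most $\theta c_k$ in total. If $B_k=1$, apply the first inequality in (2) to the head and (1) to the followers. Every follower then waits at least $1-S_k-\theta c_k$. With $X_k=1-S_k-t_{k+1}c_k$, this gives
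$$g(a,t_{k+1})\ge\alpha\pi_kLX_k.\tag{7}$$

By (3), $Q+\sum_{k<m}X_k=1-\Phi_m(t)=\eta$. One of these m+1 terms is at least η/(m+1). Comparing the corresponding bound (6) or (7) with (5) proves the lemma. □

### Proof of Lemma 4

(a) Take $u_i=M/\nu(\theta)\le\theta$ for $i\le\nu(\theta)$, and $u_i=0$ afterwards. Since $x_i\ge1-\theta_U$, no delay arises before the first slow customer is served. From then on, induction gives $w_{i+1}=(1-\gamma)w_i+u_i\le\theta/\gamma$. Hence $\sum_{i=2}^{n+1}w_i\le M/\gamma\le n/\gamma$. The sum is zero unless customer ν(θ) is slow.

(b) By (2), $w_{i+1}\ge(u_i-\theta_U)^+$ always, and $w_{i+1}\ge u_i^+$ when customer i is slow.

(c) With probability $\pi_{\min I}$, every customer in I is slow. By (2), for each i ∈ I, the wait $w_{i+1}$ is then at least the partial sum of $X=X(I,\theta)$ through customer i. These partial sums start from zero, end at X, and rise by at most 1 per step. Hence
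$$\sum_{i\in I}w_{i+1}\ge\sum_{r\ge0}(X-r)^+\ge\tfrac12(X^+)^2.\qquad\square$$

### Proof of Theorem 1

(a) Use (4), and write $v_0=v(\theta_U)$. Lemma 1 gives $v(\theta_L)\le Nv_0$, so $t_{m+1}=\theta_L$. Since $K\le K_{m+1}$, Lemma 2 gives $\Phi:=\Phi_{m+1}(t)\ge1$. Set
$$p_k=\frac{t_{k+1}-t_{k+2}}{\Phi\,t_k}\quad(0\le k\le m),\qquad a=\sum_kp_ka^k,$$
where $a^k$ is anticipative for $t_k$. The weights sum to 1, and $\sum_{k\ge j}p_kt_k=t_{j+1}/\Phi\le t_{j+1}$.

Given θ ∈ Θ, let j be the least index in $\{0,\dots,m\}$ with $\theta\ge t_{j+1}$. Then $v(\theta)\ge\rho^jv_0$. This follows from monotonicity if j = 0, and from $\theta<t_j$ otherwise.

Apply Lemma 1(c) with $r_k=p_kt_k$ for k < j and $r_k=0$ for k ≥ j. Since $v(t_k)\le\rho^kv_0$ and $N=\rho^{m+1}$,
$$g(a,\theta)\le\sum_{k<j}p_kN\rho^kv_0+\sum_{k\ge j}p_k\rho^kv_0\le\rho^{m+j}v_0\le\rho^mv(\theta).$$

(b) Since R(a) ≥ 1, it suffices here and in (c) to treat large n. Because $K>K_m$, there is a sequence t with $t_m=\theta_L$, $t_0<\theta_U$ and $\eta=1-\Phi_m(t)>0$.

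Now let $\rho=n^{1/(m+1)}$, and use Lemma 3 with $\pi_k=\rho^{k-m}$. Then $V_j\le\pi_j$, so every term in the minimum is at least $\rho^m$.

(c) Use the same t and ρ in the instance of Section 5.2. For $0\le k\le m$, let $I_k=\{i:\nu(t_{k-1})<i\le\nu(t_k)\}$, with $\nu(t_{-1})=0$. These intervals partition the customers, and $|I_k|\le Mc_k+1$. Set $\pi_i=\rho^{k-m}$ on $I_k$. Lemma 4(a) gives $v(t_j)=O(n\rho^{j-m})$.

For any schedule let $Z=\sum_{i\in I_m}u_i^+$. Then
$$Y+Z+\sum_{k<m}X(I_k,t_{k+1})\ge M-\sum_{k<m}t_{k+1}|I_k|\ge\eta M-m.$$
So one of the m+2 terms on the left is Ω(n).

If it is Y or Z, Lemma 4(b) gives $g(a,t_0)=\Omega(n)$. The ratio at $t_0$ is then $\Omega(\rho^m)$.

If it is $X(I_k,t_{k+1})$, Lemma 4(c) gives $g(a,t_{k+1})=\Omega(n^2\rho^{k-m})$. The ratio at $t_{k+1}$ is then $\Omega(n/\rho)=\Omega(\rho^m)$. □

### Proof of Theorem 2

*Lower bound.* We use Lemma 3 with γ = 1 and prove each term separately. Since $R_n\ge1$, we may assume that n is large and that the term in question exceeds a suitable constant.

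For the second term, take m = 1, $t=(\theta_U,\theta_L)$ and $\pi_0=(\varepsilon/n)^{1/2}\le\varepsilon$. Then $\eta\ge\varepsilon/2$, $V_0=\pi_0$ and $V_1\le\pi_0+\varepsilon\le2\varepsilon$. Lemma 3 gives $R(a)\ge(c/4)(\varepsilon n)^{1/2}$.

For the third term, take m = 2 and $t=(\theta_U,\sqrt{\theta_U\theta_L},\theta_L)$. Let $\sigma=1-K^{-1/2}\ge\varepsilon/4$, so that $\eta=\sigma^2$ and $t_1c_1=t_2c_2=\sigma$. Put
$$\rho=(\sigma^2n)^{1/3}\ge1,\qquad\pi_0=\sigma^2/\rho^2,\qquad\pi_1=\sigma/\rho.$$
Then $V_0=\sigma^2/\rho^2$, $V_1\le2\sigma^2/\rho$ and $V_2\le3\sigma$. Lemma 3 gives $R(a)\ge c\rho^2/3$.

*Upper bound.* If $v(\theta_U)=0$, an anticipative schedule for $\theta_U$ has cost zero for every θ, by Lemma 1. Otherwise, measure cost in units of $v(\theta_U)$ and θ in units of $\theta_L$. Lemma 1(c) is unaffected by this rescaling.

Now Θ = [1, $t_0$] with $t_0=1+\varepsilon$, and $v\ge v(t_0)=1$. The bound in Lemma 1(c) is at most $\sum_k(p_k+Nr_k)v(t_k)$. Write $H=1+(\varepsilon N)^{1/2}+(\varepsilon^2N)^{2/3}$.

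Let $t_1$ minimize $\theta+Hv(\theta)/N$ on Θ. Denote the minimum by A, and put $v_1=v(t_1)$. Comparison with $t_0$ and with a general θ gives
$$v_1\le1+\varepsilon N/H\le H,\qquad N(A-\theta)^+\le Hv(\theta).\tag{8}$$

*Case 1: $v_1\ge\varepsilon^2N/H$.* Average the anticipative schedules for $t_0$ and $t_1$ with weights $p_0=\varepsilon$ and $p_1=1-\varepsilon$. Then
$$\bar t:=p_0t_0+p_1t_1\le t_1+\varepsilon^2\le A.$$
Take $r_0=(\bar t-\theta)^+$ and $r_1=0$. We have $r_0\le p_0t_0$, because $p_1t_1\le1-\varepsilon^2\le\theta$. By (8),
$$g(a,\theta)\le v_1+N(A-\theta)^+\le2Hv(\theta).$$

*Case 2: $v_1<\varepsilon^2N/H$.* Let $t_2$ minimize $\theta+Hv(\theta)/(Nv_1)$ on $[1,t_1]$, and put $v_2=v(t_2)$. As before, for all θ ∈ Θ,
$$v_2\le v_1+\varepsilon Nv_1/H,\qquad Nv_1(t_2-\theta)^+\le Hv(\theta).\tag{9}$$
In particular, $\varepsilon v_2\le H+\varepsilon^4N^2/H^2\le2H$. Use the weights
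$$p_0=\frac{t_1-t_2}{t_0},\qquad p_1=\frac{t_2}{t_0},\qquad p_2=\frac{t_0-t_1}{t_0}\le\varepsilon.$$
They sum to 1, and $\sum_kp_kt_k=t_1$.

Take $r_2=0$, $r_1=(t_2-\theta)^+$ and $r_0=(t_1-\theta)^+-r_1$. Then $0\le r_0\le t_1-t_2=p_0t_0$. Also $r_1\le t_2/2\le p_1t_1$, because $t_0\le2$. Since $t_1\le A$, inequalities (8) and (9) give
$$g(a,\theta)\le v_1+\varepsilon v_2+N(t_1-\theta)^++Nv_1(t_2-\theta)^+\le5Hv(\theta).\qquad\square$$

### Proof of Theorem 3

Let a be anticipative for θ′. By Lemma 1, $g(a,\theta)\le Nv(\theta')\le Nv(\theta)$ if θ ≤ θ′. If θ ≥ θ′, then $g(a,\theta)\le v(\theta')\le v(0)\le Nv(\theta)$. This proves the upper bound.

For the lower bound, use the instance of Section 5.2 with
$$\pi_i=n^{\varphi(i/n)-1},\qquad\varphi(s)=\lambda(s-1/K)^+,\qquad\lambda=\frac{1-\kappa}{1-1/K}.$$
Lemma 4(a) gives, uniformly on Θ,
$$v(\theta)=O\big(n^{\varphi(\theta_L/\theta)}\big)=O(n^{1-\kappa}).\tag{10}$$

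Let a be anticipative for θ′ ∈ Θ. Put $s=\theta_L/\theta'\in[1/K,1]$ and $h=\min\{1/(2K),\kappa/(2\lambda)\}$. Let I consist of the customers with $s-h<i/n\le s+h^2/2$. Let $I^-$ and $I^+$ be the customers before and after I.

Since $g(a,\theta')=v(\theta')$, Lemma 4 and (10) give three estimates, uniformly in θ′:

- $Y=O(n^{1-\kappa})$.
- $X(I^-,\theta')^+=O(n^{1-\kappa/2})$, because $\pi_1\ge1/n$.
- $\sum_{i\in I^+}u_i^+=O(n^{1-\lambda h^2/2})$, because $\pi_i\ge n^{\varphi(s)+\lambda h^2/2-1}$ on $I^+$.

As $\sum_iu_i=\theta'sn$ and $|I^-|\le(s-h)n$, these imply
$$\sum_{i\in I}\min\{u_i,\theta_U\}\ge\theta'hn-o(n).\tag{11}$$
Also, $\pi_i\ge n^{\varphi(s)-\lambda h-1}$ on I.

Suppose first that $\theta'':=(1-h)\theta'\ge\theta_L$. Since $|I|\le(h+h^2/2)n+1$, inequality (11) gives $X(I,\theta'')\ge\theta'h^2n/2-o(n)$. By Lemma 4(c),
$$g(a,\theta'')=\Omega\big(n^{1+\varphi(s)-\lambda h}\big).$$
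Since $\theta_L/\theta''=s+h\theta_L/\theta''\le s+h$, bound (10) gives $v(\theta'')=O(n^{\varphi(s)+\lambda h})$. The ratio at θ″ is $\Omega(n^{1-\kappa})$.

Otherwise $s>1-h$, so $\pi_i\ge n^{-\kappa-2\lambda h}\ge n^{-2\kappa}$ on I. Lemma 4(b) and (11) give $g(a,\theta_U)=\Omega(n^{1-2\kappa})$, whereas $v(\theta_U)=O(1)$ by (10). □

### Proof of Proposition 1

Let $w_i$ and $\tilde w_i$ be the waiting times in the two models, and put $e_i=\tilde w_i-w_i$. Write $b_i=\theta\xi_i$ and $T=\theta\xi_{\max}/\gamma$. Since $w-\tilde\delta_i(w)\ge(w-b_i)^+$, induction gives $e_i\ge0$. Thus $g\le\tilde g$.

If $e_i\le T$, then $\tilde\delta_i(\tilde w_i)\ge\min\{\gamma e_i,b_i\}\ge b_ie_i/T$. Hence
$$e_{i+1}\le(1-b_i/T)e_i+\min\{w_i,b_i\}\le T.$$
Since $e_1=0$, this holds for every i. Summing, with $b_i/T\ge\gamma\xi_{\min}/\xi_{\max}$, gives
$$\sum_{i=2}^{n+1}e_i\le\frac{\xi_{\max}}{\gamma\xi_{\min}}\sum_{i=2}^nw_i.$$
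Because $\max\{\alpha,1\}/\alpha=1/\alpha_0$, this yields the second factor of C. The speedup cost is at most $\beta\sum_{i\le n}\tilde w_i$, which yields the first. □

### Proof of Proposition 2

By monotonicity in θ, it suffices to prove $v(\theta_L)=O(v(\theta))$ for θ ∈ Θ. By Proposition 1, we may assume that all $\gamma_i=1$.

Take a schedule anticipative for θ, and put $\mu_i=\mathbb E(\xi_i-x_i)^+$. By (2), $v(\theta)\ge\alpha_0\sum_{i\le n}\mu_i$. Let $b=\theta_L\xi_{\min}$.

For each i < n with $\mu_i>b/2$, lengthen the interval to $x_i'=\xi_{\max}$ by postponing all later appointments. Since $-x_i\le\mu_i$, the increase is at most $\xi_{\max}+\mu_i\le(1+2\xi_{\max}/b)\mu_i$. For the other i < n, keep $x_i'=x_i$. For i < n, the variables $y_i=(\xi_i-x_i')^+$ then satisfy
$$\mathbb Ey_i\le\min\{\mu_i,b/2\},\qquad y_i\le\xi_{\max}+b/2.$$

Run the new schedule with $\theta_L$. Then $w_{i+1}\le r_i+y_i$, where $r_i=(w_i-b)^+$ is independent of $y_i$. For $F(w)=w^2+bw$ and i < n,
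$$\mathbb E[F(w_{i+1})\mid w_i]\le r_i^2+2br_i+3\xi_{\max}\mu_i\le F(w_i)-bw_i+3\xi_{\max}\mu_i.$$
The last step uses $r_i^2+2br_i\le w_i^2$. Summing, and using $F(w_n)\ge bw_n$, gives
$$\sum_{i\le n}\mathbb Ew_i\le\frac{3\xi_{\max}}b\sum_{i<n}\mu_i.$$

Expected overtime is at most $\mathbb Ew_n+\mu_n$ plus the total postponement. Hence $v(\theta_L)=O(\sum_i\mu_i)=O(v(\theta))$, with constants that depend only on the stated parameters. □
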